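# Escaping Saddle Points under Any Number of Randomly Oriented Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finding a feasible direction of negative curvature at a point where $k$ linear inequalities are tight is NP-hard, and the known general algorithms are exponential in $k$. We fix an arbitrary Hessian and arbitrary constraint hyperplanes, and average only over the directions of the inequalities. A noisy sticky projected gradient method then escapes in polynomial time for essentially half of the choices that admit an escape, however rare these choices are. This holds for every $k$ and for all curvature thresholds outside a set of arbitrarily small measure. The same guarantee follows for general non-convex quadratic programming.

## 1. Introduction

Noisy gradient descent escapes saddle points in polynomial time when there are no constraints or only equality constraints [9, 10]. Inequality constraints were left open in [9]. The obstacle is a saddle point at which many constraints are tight. Deciding whether it can be escaped is the copositivity problem, which is NP-hard [19] even at inverse-polynomial accuracy [20].

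There have been three main responses. The first weakens the goal: Noisy Sticky Projected Gradient Descent [4] and SNAP [15] test curvature only along the active constraints, so they may stop at a corner that has an escape direction. The second assumes an oracle for non-convex quadratic programs [17, 20]. The third enumerates all $2^k$ active sets, which is polynomial for $k=O(\log d)$ [5]. None of these results says whether a gradient method finds the escape direction at a corner with many constraints.

We study this question in the *sign-invariant model*, which was introduced to explain the speed of the simplex method [1, 2, 21]. An adversary chooses the objective and the hyperplanes, and only the choice between $\geq$ and $\leq$ in each constraint is random. Equivalently, the feasible set is a uniformly random cell of a fixed hyperplane arrangement.

### 1.1. Our Contributions

Our algorithm, Tilted SPGD (Algorithm 1), adds one random linear term to the quadratic model of the objective. It then alternates projected gradient steps with sticky negative-curvature steps.

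**Theorem 1 (Informal)** *Let $f\colon\mathbb R^d\to\mathbb R$ have $L$-Lipschitz gradient, and let $k$ arbitrary hyperplanes pass through a point $x$. The following holds for every $\gamma\in(0,L]$ outside a set of measure $\omega$. Choose a cell uniformly among those that contain a unit direction $v$ with $v^\top\nabla^2f(x)v<-\gamma$. Then Tilted SPGD finds such a direction with probability at least $\frac12-\delta$, using an expected $\mathrm{poly}(k,\frac L\omega,\frac1\delta)\log d$ Hessian-vector products and projections.*

The number $k$ may exceed $d$, and we assume no general position, conditioning or strict complementarity. The probability is conditional on the existence of an escape direction, so the theorem applies even when only an exponentially small fraction of the cells have one.

The proof compares inequality constraints with equality constraints. For linearly independent constraints, let $p$ be the probability that curvature below $-\gamma$ remains when each constraint independently becomes an equality or is deleted, with equal probability. Up to small errors, we show

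$$p\ \le\ \Pr[\text{Tilted SPGD escapes}]\ \le\ \Pr[\text{an escape exists}]\ \le\ 2p .$$

The factor 2 comes only from active sets that leave exactly one eigenvalue below $-\gamma$. When these are rare, the algorithm succeeds on almost all cells that admit an escape. We derive guarantees for quadratic programming (Corollary 10), for global minimization of curvature (Corollary 11), and for Gaussian constraints with an arbitrary Hessian (Corollary 12).

**Scope.** The results concern one saddle point, or one quadratic program, fixed independently of the signs. They do not cover a sequence of saddle points reached adaptively. We do not know whether repetition always raises $\frac12$ to $1-\delta$, and we have not optimized the polynomial.

**Earlier ideas.** That each basis is optimal for exactly one choice of signs is the starting point of [1, 2, 21]. For the objective $\|x\|^2$, the exact count in Lemma 6 is an identity of [11, 14], which followed [12]. We need a robust version of it for indefinite objectives. Sticking to new constraints comes from [4]. Combining it with negative-curvature steps appears in [15], as does a random linear term. For a Gaussian Hessian on the orthant, message passing is asymptotically optimal [18], while there is evidence that certifying the optimum is hard [6]. A failure of our algorithm is likewise not a certificate.

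## 2. Preliminaries

We place the saddle point at the origin and write $H=\nabla^2f(0)$, so $\|H\|\le L$. Suppose that the Hessian is $\rho$-Lipschitz and $\|\nabla f(0)\|\le\gamma^2/(16\rho)$. By Taylor's theorem, a unit vector $v$ with $v^\top Hv<-\gamma$ satisfies $f(\gamma v/\rho)\le f(0)-\gamma^3/(4\rho^2)$. To escape, it therefore suffices to find a feasible $v$ of this kind.

Let $\mathcal H$ be a set of $k\ge1$ hyperplanes through the origin. A *cell* is the closure of a connected component of their complement. Thus the cells are the full-dimensional feasible sets obtained by orienting the constraints. A *flat* is an intersection of some of the hyperplanes, including the empty intersection $\mathbb R^d$. Every face of a cell spans a flat.

The *weight* of a flat is $w(X)=|\mu(\mathbb R^d,X)|$, where $\mu$ is the Möbius function of the lattice of flats. For linearly independent constraints there are $2^k$ cells and $2^k$ flats, and all weights equal 1.

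| Notation | Explanation |
|---|---|
| $\mathcal C$ | Set of cells |
| $V$ | Intersection of all the hyperplanes |
| $\mathcal A(x)$ | Smallest flat containing $x$ |
| $\mathcal H_X$ | Arrangement of the hyperplanes that contain the flat $X$ |
| $\mathcal H^X$ | Arrangement cut out in $X$ by the other hyperplanes |
| $C^*$ | Dual cone $\{n:\langle n,x\rangle\ge0\text{ for all }x\in C\}$ |
| $\mathcal P_C$ | Euclidean projection on $C$ |
| $\mathrm{opt}(C)$ | Minimum of $v^\top Hv$ over unit vectors $v\in C$ |
| $\lambda_j(X)$ | $j$-th smallest eigenvalue of the form $H$ on $X$, or $L$ if $\dim X<j$ |
| $n_j(\lambda)$ | Total weight of the flats with $\lambda_j(X)<\lambda$ |
| $\mathrm{yes}(\lambda)$ | Number of cells with $\mathrm{opt}(C)<\lambda$ |
| $\mathrm{esc}(\lambda)$ | Sum over all cells of the probability that Algorithm 1 returns a vector |

Table 1: Notation. The threshold $\lambda$ plays the role of $-\gamma$.

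We use three standard facts, writing $\mathbf 1_S$ for the indicator function of $S$.

**Fact 2 ([8, 22])** *Consider an arrangement of at most $k$ hyperplanes through the origin whose smallest flat has codimension $m$. Let $w_j$ be the total weight of its flats of codimension $j$. Then:*

*(a) $\sum_C\mathbf 1_C=\sum_Xw(X)\mathbf 1_X$. In particular, the weights sum to the number of cells.*

*(b) $w_j\le\binom kj$ and $w_{m-j}\le\binom kj w_m$.*

Part (a), evaluated at $x$, is Zaslavsky's formula for the hyperplanes through $x$. Part (b) holds because $w_j$ counts the $j$-element faces of the broken circuit complex. This complex has at most $k$ vertices, and all its maximal faces have $m\le k$ elements.

**Fact 3 ([7], Sections I.7–I.9 and IV.1)** *Suppose that $\sum_i\alpha_i\mathbf 1_{P_i}=0$ for polyhedral cones $P_i$. Then the same identity holds for the duals $P_i^*$ and for the images of the $P_i$ under any linear map. Moreover, $\sum_{i:\,P_i\cap E\ne\emptyset}\alpha_i=0$ for every compact convex set $E$.*

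**Fact 4 ([13])** *Let $X\neq\{0\}$ be a subspace and $0<\tau\le L$. The randomized Lanczos method returns a unit vector $v\in X$ using $O(\sqrt{L/\tau}\,\log(2d/\beta))$ products with $H$ and projections on $X$. With probability at least $1-\beta$, it satisfies $v^\top Hv\le\lambda_1(X)+\tau$.*

We denote this routine by $\texttt{Eig}(X)$ and say that a call is *accurate* if the last inequality holds.

## 3. Algorithm

Algorithm 1 samples a random *tilt* $b$ and descends on

$$q(x)=\tfrac12x^\top Qx+\langle b,x\rangle,\qquad Q=H-(\lambda-2\tau)I .$$

Our parameter ranges give $\|Q\|\le4L$. The algorithm stops as soon as the iterate itself has curvature below $\lambda$, which must happen if $q$ decreases far enough.

When a gradient step is short, Algorithm 2 looks for negative curvature along the active constraints and keeps every constraint it hits. The next gradient step may release these constraints again. The objective is accessed only through products with $H$. Each costs one gradient evaluation if $f$ is quadratic, and a constant multiple of that by automatic differentiation in general.

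**Algorithm 1: Tilted Sticky Projected Gradient Descent**

**parameters:** cell $C$; threshold $\lambda\in[-L,L]$; tolerance $\tau\in(0,L]$; error $\delta\in(0,\frac12]$

1. Set $\eta=\frac{\delta\tau}{60kL}$ and $r=\frac{\eta}{12kL}$.
2. Sample a standard Gaussian vector $b$ in $V^\perp$. Set $T=1+\frac{\|b\|^2}{2\tau^2r^2}$, and use $\beta=\frac{\delta}{2(1+(k+1)T)}$ in all calls to $\texttt{Eig}$.
3. **if** $V\ne\{0\}$ and $v=\texttt{Eig}(V)$ satisfies $v^\top Hv<\lambda$ **then return** $v$.
4. Set $x=0$. **while** $x^\top Hx\ge\lambda\|x\|^2$ **do**
   - $y=\mathcal P_C\big(x-\frac1{4L}\nabla q(x)\big)$;
   - **if** $\|y-x\|>r$ **then** $x=y$ **else** $x=\texttt{StickyDescent}(y)$;
   - **if** $x=\perp$ **then return** $\perp$.
5. **return** $x/\|x\|$.

**Algorithm 2: $\texttt{StickyDescent}(z)$**

1. **repeat**
   - **if** $\mathcal A(z)=\{0\}$ **then return** $\perp$;
   - $v=\pm\texttt{Eig}(\mathcal A(z))$, with the sign chosen so that $\langle\nabla q(z),v\rangle\le0$;
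   - **if** $v^\top Qv>-\tau$ **then return** $\perp$;
   - $t=\max\{s\in[0,r]:z+sv\in C\}$, and $z=z+tv$;

   **until** $t=r$.
2. **return** $z$.

## 4. Main Result

The analysis counts the places where the algorithm can get stuck, over all cells at once. Consider first linearly independent constraints and exact stationary points. A flat on which $q$ is strictly convex has one stationary point. For a generic tilt, the signs of its slacks and multipliers make this point a local minimum in exactly one cell. A flat with negative curvature carries no local minimum. Since there are as many flats as cells, the cells with no local minimum are at least as numerous as the flats with negative curvature.

Lemmas 5–7 make this argument quantitative for arbitrary arrangements. Lemma 8 shows that at most twice as many cells admit an escape. All proofs are in Appendix A.

We call a flat $X$ *positive* if $\lambda_1(X)>\lambda-2\tau$, that is, if $Q$ is positive definite on $X$. We call it *marginal* if $\lambda-4\tau<\lambda_1(X)\le\lambda-2\tau$. A face has the type of the flat it spans. For a face $F$ of a cell $C$, define

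$$N(C,F)=C^*\cap F^\perp,\qquad \mathcal T(C,F)=N(C,F)-QF .$$

The cone $\mathcal T(C,F)$ consists of the tilts for which some $x\in F$ has $\nabla q(x)\in N(C,F)$.

**Lemma 5** *For every cell $C$ and tilt $b$, Algorithm 1 stops within $T$ iterations. Any vector it returns is a unit vector $v\in C$ with $v^\top Hv<\lambda$. If it returns $\perp$ and all calls to $\texttt{Eig}$ are accurate, then $\mathrm{dist}(b,\mathcal T(C,F))\le\eta$ for some positive or marginal face $F$ of $C$.*

**Lemma 6** *Assume that $v^\top Qv\ge\tau\|v\|^2$ on $V$. Let $\zeta\ge0$ satisfy $\theta:=5L\zeta/\tau\le1$. For all flats $Z\subseteq X$,*

$$\sum_{F}\sum_{D}\Pr_b\big[\mathrm{dist}(b,\,D^*-QF)\le\zeta\big]\ \le\ \theta^{\dim X-\dim Z}\,(1+\theta)^{2k}\,w(X),$$

*where $F$ ranges over the cells of $\mathcal H^Z$, $D$ ranges over the cells of $\mathcal H_X$, and $0^0=1$.*

Applying Lemma 6 with $\zeta=\eta$ to all positive flats would give an error proportional to $|\mathcal C|$, which can be exponentially larger than $\mathrm{yes}(\lambda)$. The next lemma lets us charge this error to the non-positive flats. Let $\mathcal K(C)$ be the union of $\mathcal T(C,F)$ over the positive faces $F$ of $C$.

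**Lemma 7** *Every boundary point of $\mathcal K(C)$ lies in $N(C,G)-QF$ for some non-positive face $G$ of $C$ and some facet $F$ of $G$.*

**Lemma 8** *For every $\lambda\in[-L,L]$, we have $\mathrm{yes}(\lambda)\le2n_1(\lambda)-n_2(\lambda)$.*

Below, $\tilde O(\cdot)$ hides a factor logarithmic in $d$, $k$, $L/\tau$ and $1/\delta$.

**Theorem 9** *On every cell, Algorithm 1 uses an expected $\tilde O\big(k^6(L/\tau)^{9/2}\delta^{-2}\big)$ Hessian-vector products and projections. For every $\lambda\in[-L,L]$,*

$$n_1(\lambda-4\tau)-\delta\,n_1(\lambda)\ \le\ \mathrm{esc}(\lambda)\ \le\ \mathrm{yes}(\lambda)\ \le\ 2n_1(\lambda)-n_2(\lambda).\tag{1}$$

*For every $\lambda\in[-L,L]$ outside a set of measure at most $6k\tau/\delta$,*

$$\mathrm{esc}(\lambda)\ \ge\ (1-2\delta)\,n_1(\lambda)\ \ge\ \big(\tfrac12-\delta\big)\,\mathrm{yes}(\lambda).\tag{2}$$

Theorem 1 follows by taking $\tau=\delta\omega/(6k)$ for $\omega\le L$. The constant $\frac12$ is optimal for a single run. Indeed, for $d=k=1$, $H=-1$ and $\lambda=-\frac12$, both half-lines admit an escape, but the algorithm stays at the origin on the one containing $b$.

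Homogenization extends the result to objectives with a linear term and to constraints at arbitrary positions.

**Corollary 10** *Let $P(x)=(x,1)^\top H(x,1)$ be any quadratic polynomial on $\mathbb R^d$, where $H$ is symmetric and $\|H\|\le L$. Fix any $k$ affine hyperplanes. The following holds for every $\lambda\in[-L,L]$ outside a set of measure $\omega$. Choose a cell uniformly among those that contain a point with $P(x)<\lambda(1+\|x\|^2)$. Then such a point can be found with probability at least $\frac12-\delta$, using an expected $\mathrm{poly}(d,k,L/\omega,1/\delta)$ arithmetic operations and projections.*

By scanning the threshold, we can also minimize curvature over a cell. In the next statement, $C$ is a uniformly random cell and $X$ is a flat drawn with probability $w(X)/|\mathcal C|$.

**Corollary 11** *For $0<\varepsilon\le L$, an expected $\mathrm{poly}(k,L/\varepsilon)\log(2d)$ Hessian-vector products and projections suffice to find a unit vector $v\in C$ with*

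$$\mathbb E\lambda_1(X)-\Gamma\ \le\ \mathbb E\,\mathrm{opt}(C)\ \le\ \mathbb E\,v^\top Hv\ \le\ \mathbb E\lambda_1(X)+\varepsilon,$$

*where $\Gamma=\min\big\{\mathbb E[\lambda_2(X)-\lambda_1(X)],\ \min_{m}\mathbb E|\lambda_1(X)-m|\big\}$.*

Thus the algorithm is nearly globally optimal whenever the bottom eigenvalue on a random flat has a small spectral gap or is concentrated. Gaussian constraints are an example of the second case. In line with the statistical dimension principle of [3], $k$ such inequalities act like $k/2$ equalities.

**Corollary 12** *Fix any symmetric $H$ with $\|H\|\le L$. Let $C=\{x:Bx\ge0\}$, where $B\in\mathbb R^{k\times d}$ is standard Gaussian and $k\le d$. Let $m$ be the expected smallest eigenvalue of $H$ on a uniformly random subspace of codimension $\lfloor k/2\rfloor$. Then $|\mathbb E\,\mathrm{opt}(C)-m|=O(L/\sqrt d)$. In expected polynomial time, one finds a unit vector $v\in C$ with $\mathbb E[v^\top Hv-\mathrm{opt}(C)]=O(L/\sqrt d)$.*

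## Appendix A. Proofs for Section 4

We use the following observation twice.

$(\ast)$ If $n\in C^*$ is orthogonal to a point in the relative interior of a face $F$, then $n\in N(C,F)$.

Indeed, a linear function that is nonnegative on $F$ and vanishes at a relative interior point vanishes on all of $F$.

**Proof of Lemma 5.** All iterates lie in $C$, and $V\subseteq C$. The claim about the returned vector therefore follows from the stopping tests.

Since $\|Q\|\le4L$, the descent lemma for projected gradient steps gives $q(y)\le q(x)-2L\|y-x\|^2$. A step of length $t$ in Algorithm 2 decreases $q$ by at least $\tau t^2/2$. That step stays in $\mathcal A(z)$, and it makes a new constraint active if $t<r$. So Algorithm 2 takes at most $k$ steps with $t<r$. Every iteration of Algorithm 1 that does not return $\perp$ therefore decreases $q$ by at least $\tau r^2/2$.

At the start of an iteration we have $x^\top Qx\ge2\tau\|x\|^2$, and hence

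$$q(x)\ge\tau\|x\|^2-\|b\|\|x\|\ge-\frac{\|b\|^2}{4\tau}.$$

Since $q(0)=0$, there are at most $T$ iterations.

Suppose now that Algorithm 2 starts at $y$ and returns $\perp$ at the point $z$. Put $n=\nabla q(x)+4L(y-x)$. The optimality conditions for projection on a cone give $n\in C^*$ and $\langle n,y\rangle=0$. By $(\ast)$, $n$ is orthogonal to $\mathcal A(y)$, which contains $\mathcal A(z)$. Hence $n\in N(C,F)$ for the face $F=C\cap\mathcal A(z)$.

Since $\|y-x\|\le r$ and $\|z-y\|\le kr$,

$$\|b-(n-Qz)\|=\|\nabla q(z)-n\|\le4L(k+2)r\le\eta .$$

It remains to determine the type of $F$. If $\mathcal A(z)=\{0\}$, then $F$ is positive. Otherwise, accuracy of the last call shows that the smallest eigenvalue of $Q$ on $\mathcal A(z)$ exceeds $-2\tau$, so $F$ is positive or marginal. ■

**Proof of Lemma 6.** Write $w^Z$ for the weights of $\mathcal H^Z$. The flats of $\mathcal H_X$ are the flats $X'\supseteq X$, and their weights in $\mathcal H_X$ are again $w(X')$. Fact 2(a) and the duality in Fact 3 give

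$$\sum_F\mathbf 1_F=\sum_{Z'\subseteq Z}w^Z(Z')\,\mathbf 1_{Z'},\qquad \sum_D\mathbf 1_{D^*}=\sum_{X'\supseteq X}w(X')\,\mathbf 1_{X'^\perp}.$$

Multiplying these gives an identity between indicators of cones in $\mathbb R^d\times\mathbb R^d$. Apply Fact 3 to it, first with the map $(x,n)\mapsto n-Qx$ and then with the closed ball of radius $\zeta$ around $b$. For every $b$, we obtain

$$\#\{(F,D):\mathrm{dist}(b,D^*-QF)\le\zeta\}=\sum_{Z',X'}w^Z(Z')\,w(X')\,\mathbf 1\big[\mathrm{dist}(b,X'^\perp+QZ')\le\zeta\big].\tag{3}$$

Fix one of the subspaces $S=X'^\perp+QZ'$. Its codimension is at least $\dim X'-\dim Z'$. It contains $QV$, because $V\subseteq Z'$.

Take $u\in S^\perp$ and write $u=u_1+u_2$ with $u_1\in V$ and $u_2\in V^\perp$. Then $u_1^\top Qu=0$, so

$$\tau\|u_1\|^2\le u_1^\top Qu_1=-u_1^\top Qu_2\le4L\|u_1\|\|u_2\|.$$

It follows that $\|u\|\le(5L/\tau)\|u_2\|$.

The variance of $\langle b,u\rangle$ is $\|u_2\|^2$. The projection of $b$ on $S^\perp$ is therefore a Gaussian vector whose covariance has all eigenvalues at least $(\tau/(5L))^2$. In an eigenbasis its coordinates are independent, and each lies in $[-\zeta,\zeta]$ with probability at most $\theta$. Hence

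$$\Pr[\mathrm{dist}(b,S)\le\zeta]\le\theta^{\dim X'-\dim Z'}.$$

Take expectations in (3) and group the terms by $i=\dim Z-\dim Z'$ and $j=\dim X'-\dim X$. By Fact 2(b), applied to $\mathcal H^Z$ and to $\mathcal H_X$, the result is at most

$$\theta^{\dim X-\dim Z}\sum_i\binom ki\theta^i\ \sum_j\binom kj\theta^j\,w(X),$$

which is the stated bound. ■

**Proof of Lemma 7.** The set $\mathcal K(C)$ is a finite union of polyhedral cones, so it is closed. A boundary point thus has the form $b_0=n-Qx$, where $x$ lies in a positive face $F_0$ and $n\in N(C,F_0)$. Let $G=C\cap n^\perp$. This is a face containing $F_0$, and $n\in N(C,G)$.

If $G$ is not positive, then $F_0$ is a proper face of $G$. It lies in a facet $F$ of $G$, and the claim follows.

Suppose instead that $G$ is positive. For a tilt $b'$, let $x'$ minimize $\frac12u^\top Qu+\langle b',u\rangle$ over $u\in G$, and put $n'=Qx'+b'$. By strong convexity, $x'$ is unique and continuous in $b'$. For $b'=b_0$ we have $x'=x$ and $n'=n$, because $n\perp G$. For every $b'$, optimality gives $\langle n',x'\rangle=0$ and $\langle n',u\rangle\ge0$ for all $u\in G$.

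The cone $C$ has finitely many generators, and each generator $u\notin G$ satisfies $\langle n,u\rangle>0$. These inequalities persist for $n'$ when $b'$ is close to $b_0$, so $n'\in C^*$. Let $F'$ be the face containing $x'$ in its relative interior. It lies in $G$, so it is positive, and $(\ast)$ gives $b'\in\mathcal T(C,F')$. Thus $b_0$ is an interior point of $\mathcal K(C)$, a contradiction. ■

**Proof of Lemma 8.** Let $c(\cdot)$ denote the number of connected components. We first show that every open set $U$ satisfies

$$c\Big(U\setminus\bigcup\mathcal H\Big)\le\sum_Xw(X)\,c(U\cap X).\tag{4}$$

We use induction on the number of hyperplanes, in all dimensions at once. The empty arrangement is trivial.

Pick $h\in\mathcal H$. Let $w'$ and $w''$ be the weights of $\mathcal H'=\mathcal H\setminus\{h\}$ and $\mathcal H''=\mathcal H^h$, extended by zero to all other subspaces. Each cell of $\mathcal H''$ splits one cell of $\mathcal H'$ in two, and the remaining cells of $\mathcal H'$ are unchanged. So the sum of the cell indicators of $\mathcal H$ equals that of $\mathcal H'$ plus that of $\mathcal H''$. Indicators of distinct subspaces are linearly independent, so Fact 2(a) gives $w=w'+w''$.

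Put $O=U\setminus\bigcup\mathcal H'$. Form a graph whose vertices are the components of $O\setminus h$ and whose edges are the components of $O\cap h$. An edge joins the components adjacent to it on the two sides of $h$. These are well defined, since $O$ is open and they are locally constant along the edge.

The connected components of this graph partition $O$ into nonempty open sets, so there are at most $c(O)$ of them. The number of vertices of a graph is at most its number of components plus its number of edges. Therefore

$$c(O\setminus h)\le c(O)+c(O\cap h).$$

Applying the induction hypothesis to $(\mathcal H',U)$ and $(\mathcal H'',U\cap h)$ proves (4).

Now take $U=\{x:x^\top Hx<\lambda\|x\|^2\}$. A cell that meets $U$ does so in its interior, so $\mathrm{yes}(\lambda)$ is at most the left side of (4).

Suppose that $H$ has exactly $j$ eigenvalues below $\lambda$ on $X$. Shrinking the other eigencoordinates to zero is a deformation retraction of $U\cap X$ onto a copy of $\mathbb R^j\setminus\{0\}$. Thus $c(U\cap X)$ equals $0$ for $j=0$, equals $2$ for $j=1$, and equals $1$ for $j\ge2$. The right side of (4) is therefore $2n_1(\lambda)-n_2(\lambda)$. ■

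**Proof of Theorem 9.** By Lemma 5 and its proof, there are at most $1+(k+1)T$ calls to $\texttt{Eig}$. Given $C$ and $b$, all of them are accurate with probability at least $1-\delta/2$. Since $\mathbb E\|b\|^2\le k$, we have $\mathbb ET=O(k^5(L/\tau)^4\delta^{-2})$. Fact 4 and the Gaussian tail of $\|b\|$ then give the running time.

The last two inequalities in (1) follow from Lemmas 5 and 8, so we turn to the first.

If $\lambda_1(V)<\lambda-\tau$, then line 3 succeeds on every cell with probability at least $1-\delta/2$. In this case $n_1(\lambda)=|\mathcal C|$, and the inequality holds. Otherwise $v^\top Qv\ge\tau\|v\|^2$ on $V$, and Lemma 6 applies. For $\zeta=\eta$ we have $\theta=\delta/(12k)$, so

$$(1+\theta)^{2k}\le1+\delta/5,\qquad 2k\theta(1+\theta)^{2k}\le\delta/5 .$$

Let $F$ be a face of a cell $C$ that spans $X$. Then $F$ is a cell of $\mathcal H^X$. The cell $D$ of $\mathcal H_X$ containing $C$ is the tangent cone of $C$ along $F$, so $N(C,F)=D^*$. The pair $(F,D)$ determines on which side of every hyperplane $C$ lies, and hence determines $C$. We can therefore bound sums over pairs $(C,F)$ by Lemma 6.

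Call $b$ *bad* for $C$ if it is within distance $\eta$ of $\mathcal T(C,F)$ for some positive or marginal face $F$. Let $a$ be the total weight of the non-positive flats, and let $m\le a$ be that of the marginal flats. A bad tilt falls into at least one of three cases. We bound the expected number of cells in each.

*Case 1: $b\in\mathcal K(C)$.* Apply Lemma 6 with $Z=X$ and $\zeta=0$ to every positive flat $X$. By Fact 2(a), the bounds sum to $|\mathcal C|-a$.

*Case 2: $b$ is within distance $\eta$ of $\mathcal T(C,F)$ for a marginal face $F$.* Apply Lemma 6 with $Z=X$ and $\zeta=\eta$ to every marginal flat $X$. The bounds sum to at most $(1+\delta/5)m$.

*Case 3: $0<\mathrm{dist}(b,\mathcal K(C))\le\eta$.* A nearest point of $\mathcal K(C)$ is a boundary point. By Lemma 7, $b$ is within distance $\eta$ of $N(C,G)-QF$, where $G$ spans a non-positive flat $X$ and $F$ is a facet of $G$.

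Given $X$, there are at most $k$ choices for $Z=\mathrm{span}\,F$. Each cell $F$ of $\mathcal H^Z$ is a facet of two cells $G$ of $\mathcal H^X$. Lemma 6 with $\dim X-\dim Z=1$ therefore bounds this case by $2k\theta(1+\theta)^{2k}a\le\delta a/5$.

Together, the three cases show that the expected number of cells for which $b$ is not bad is at least $a-m-2\delta a/5$. By Lemma 5, the algorithm succeeds on each such cell with probability at least $1-\delta/2$. Hence

$$\mathrm{esc}(\lambda)\ge a-m-\delta a\ge n_1(\lambda-4\tau)-\delta\,n_1(\lambda),$$

where we used $a-m\ge n_1(\lambda-4\tau)$ and $a\le n_1(\lambda)$. This proves (1).

Inequality (2) follows from (1) whenever $n_1(\lambda-4\tau)\ge(1-\delta)n_1(\lambda)$. Let $E$ be the set of thresholds where this condition fails, and put $\phi=\ln\max\{n_1,\frac12\}$. The function $n_1$ is nondecreasing, integer-valued and at most $2^k$. So $\phi$ increases by at most $(k+1)\ln2$ in total, and $\phi(\lambda)-\phi(\lambda-4\tau)\ge\delta$ on $E$. Therefore

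$$\delta\,|E|\le\int_{\mathbb R}\big(\phi(\lambda)-\phi(\lambda-4\tau)\big)\,d\lambda\le4\tau(k+1)\ln2\le6k\tau .\qquad■$$

**Proof of Corollary 10.** Replace each hyperplane $\langle a_i,x\rangle=c_i$ by $\langle a_i,x\rangle=c_is$ in $\mathbb R^{d+1}$, and add the hyperplane $s=0$. The new cells are the cones $\pm\hat C$, where $C$ is an affine cell and $\hat C$ is the closed cone generated by $C\times\{1\}$.

A vector $(x,s)\in\hat C$ with $s>0$ has curvature below $\lambda$ exactly when $P(x/s)<\lambda(1+\|x/s\|^2)$. If such a vector has $s=0$, adding a small multiple of $(x_0,1)$ with $x_0\in C$ preserves the strict inequality. So exactly $\mathrm{yes}(\lambda)/2$ affine cells contain a solution.

Run Algorithm 1 on both $\hat C$ and $-\hat C$, with $\tau=\delta\min\{\omega,L\}/(6(k+1))$. The expected number of affine cells solved is at least $\mathrm{esc}(\lambda)/2$, and (2) completes the proof. ■

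**Proof of Corollary 11.** Set $\tau=\varepsilon/10$ and $\delta=\varepsilon/(4L)$. Run Algorithm 1 for every threshold $-L+i\tau$ in $[-L,L]$. Return the best vector found, or any unit vector of $C$ if all runs fail.

Let $p_j(t)=\Pr[\lambda_j(X)<t]$. By (1), for all $t\in[-L,L]$,

$$\Pr[v^\top Hv<t]\ge p_1(t-5\tau)-\delta,$$

$$\Pr[\mathrm{opt}(C)<t]\le p_1(t)+\min\{1-p_1(t),\,p_1(t)-p_2(t)\}.$$

Every random variable $Y\in[-L,L]$ satisfies $\mathbb EY=L-\int_{-L}^L\Pr[Y<t]\,dt$. The first bound thus gives $\mathbb E\,v^\top Hv\le\mathbb E\lambda_1(X)+5\tau+2L\delta=\mathbb E\lambda_1(X)+\varepsilon$. The second gives

$$\mathbb E\lambda_1(X)-\mathbb E\,\mathrm{opt}(C)\le\int_{-L}^L\min\{1-p_1,\,p_1-p_2\}\,dt .$$

This integral is at most $\int_{-L}^L(p_1-p_2)\,dt=\mathbb E[\lambda_2(X)-\lambda_1(X)]$. For every $m\in[-L,L]$, it is also at most $\int_{-L}^mp_1\,dt+\int_m^L(1-p_1)\,dt=\mathbb E|\lambda_1(X)-m|$. ■

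**Proof of Corollary 12.** We may assume $d\ge8$. The rows of $B$ are almost surely linearly independent, and their law is invariant under sign changes. Given the hyperplanes, $C$ is therefore a uniformly random cell. After averaging over $B$, the flat $X$ is a uniformly random subspace of codimension $J\sim\mathrm{Bin}(k,\frac12)$. By Corollary 11 with $\varepsilon=L/\sqrt d$, it suffices to show that $\mathbb E|\lambda_1(X)-m|=O(L/\sqrt d)$.

Let $\psi(j)$ be the mean of $\lambda_1$ on a uniformly random subspace of codimension $j$. For a fixed subspace $X_0$, the map $R\mapsto\lambda_1(RX_0)$ is $2L$-Lipschitz on $SO(d)$ in the Frobenius norm. A $K$-Lipschitz function on $SO(d)$ has variance $O(K^2/d)$ ([16], Chapter 5). Hence $\mathbb E|\lambda_1(X)-\psi(J)|=O(L/\sqrt d)$.

We next bound the increments of $\psi$. Let $Y$ be a subspace of dimension $d-j\ge2$, with unit bottom eigenvector $u$. Take a uniformly random unit vector $a\in Y$ and put $\alpha=\langle a,u\rangle$. The vector $u'=u-\alpha a$ lies in $Y\cap a^\perp$ and satisfies $\|u'\|^2=1-\alpha^2$. Since $u$ is in the kernel of the form $H-\lambda_1(Y)I$ on $Y$,

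$$u'^\top(H-\lambda_1(Y)I)u'=\alpha^2(a-\alpha u)^\top(H-\lambda_1(Y)I)(a-\alpha u)\le2L\alpha^2(1-\alpha^2).$$

As $\mathbb E\alpha^2=1/(d-j)$, we get $0\le\psi(j+1)-\psi(j)\le2L/(d-j)$.

It follows that $|\psi(j)-m|\le8L\,|j-\lfloor k/2\rfloor|/d$ for $j\le3d/4$. The same bound holds for larger $j$, where its right side is at least $2L$. Finally, $\mathbb E|J-\lfloor k/2\rfloor|\le\sqrt k$, so $\mathbb E|\psi(J)-m|\le8L/\sqrt d$. ■
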